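# A short convergence proof for the extragradient method for equilibrium problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Iusem and Mohebbi proved that an extragradient method with linesearch for equilibrium problems in Hadamard spaces is Δ-convergent, and that its Halpern regularization is strongly convergent. We give short proofs of both theorems under the original assumptions: a solution exists, and the bifunction vanishes on the diagonal and is pseudo-monotone, Lipschitz continuous on bounded sets, Δ-upper semicontinuous in its first argument and convex in its second. The proofs rest on one estimate for a single step: on bounded sets, the cube of the proximal residual is at most a constant times the length of the projection step. No distinction between vanishing and nonvanishing stepsizes is needed.

**Keywords** Armijo-type search · Equilibrium problem · Extragradient method · Hadamard space · Halpern regularization

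**Mathematics Subject Classification** 90C25 · 90C30

## 1 Preliminaries

Throughout, $(X,d)$ is a Hadamard space. Thus $X$ is complete, any two points $x,y$ are joined by a unique geodesic, and the point $(1-t)x\oplus ty$ of this geodesic at distance $t\,d(x,y)$ from $x$ satisfies

$$d^2((1-t)x\oplus ty,q)\le (1-t)d^2(x,q)+t\,d^2(y,q)-t(1-t)d^2(x,y) \tag{1.1}$$

for all $q\in X$ and $t\in[0,1]$. Convexity of sets and functions is understood along geodesics. By (1.1), closed balls are convex.

**Definition 1.1** (see Kirk and Panyanak 2008) A bounded sequence $\{x^k\}$ *Δ-converges* to $p$ if $p$ is the unique asymptotic center of each subsequence $\{x^{k_i}\}$, that is,

$$\limsup_{i\to\infty} d(x^{k_i},p)<\limsup_{i\to\infty} d(x^{k_i},q)\qquad\text{for all } q\ne p. \tag{1.2}$$

The three standard facts below are the only results that we use without proof.

**Lemma 1.2** *Let $C\subset X$ be nonempty, closed and convex, and let $x\in X$.*

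(i) (Bačák 2014, Theorem 2.1.12) *There is a unique point $P_C(x)$ of $C$ nearest to $x$, and*

$$d^2(P_C(x),q)\le d^2(x,q)-d^2(x,P_C(x))\qquad\text{for all } q\in C. \tag{1.3}$$

(ii) (Bačák 2014, Lemma 2.2.19) *If $h:C\to\mathbb R$ is convex and continuous and $\beta>0$, then $h+\frac1{2\beta}d^2(x,\cdot)$ has a unique minimizer on $C$.*

(iii) (Kirk and Panyanak 2008, Proposition 3.6) *Every bounded sequence in $C$ has a subsequence which Δ-converges to a point of $C$. In particular, $C$ contains the limit of each Δ-convergent sequence in $C$.*

Fix a nonempty closed convex set $K\subset X$ and a bifunction $f:X\times X\to\mathbb R$. The equilibrium problem $EP(f,K)$ asks for a point of

$$S=\{p\in K: f(p,q)\ge0\ \text{ for all } q\in K\}.$$

We work with the assumptions of Iusem and Mohebbi (2020), and keep their labels, although B2 follows from B5.

- **B1:** $f$ vanishes on the diagonal of $X\times X$.
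- **B2:** $f$ is continuous.
- **B3:** Each function $f(x,\cdot)$ is convex.
- **B4:** (pseudo-monotonicity) If $f(x,y)\ge0$, then $f(y,x)\le0$.
- **B5:** For each bounded $A\subset X$ there is $M>0$ such that $f(x,\cdot)$ and $f(\cdot,x)$ are $M$-Lipschitz on $A$ for all $x\in A$.
- **B6:** If $\{x^k\}$ Δ-converges to $p$, then $\limsup_k f(x^k,q)\le f(p,q)$ for all $q\in X$.

The extragradient method is due to Korpelevich (1976). Iusem and Svaiter (1997) studied a version for variational inequalities in which a linesearch along a segment produces a separating hyperplane. Iusem and Mohebbi (2020) carried this version over to $EP(f,K)$. Assuming B1–B6 and $S\neq\emptyset$, they proved Δ-convergence to a solution (their Theorem 2.13), and strong convergence of a variant based on Halpern (1967) (their Theorem 3.8). These are Theorems 2.3 and 3.2 below.

The original proofs are the only ones known to us. They treat separately the subsequences on which the stepsizes tend to zero and those on which they stay away from zero. Related linesearch methods in linear spaces are analyzed in the same way (see, e.g., Deng et al. 2020). Després and Pischke (2026) give elementary convergence proofs in Hadamard spaces, but for proximal methods and strongly quasiconvex bifunctions.

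We observe instead that, on bounded sets, the accepted stepsize is always at least a constant multiple of the proximal residual. This shows at once that the linesearch terminates and that a short projection step forces a small residual. Besides the case distinction, we dispense with the following ingredients of the original proofs:

- the three-point inequality for the proximal step;
- quasi-linearization and its Cauchy–Schwarz inequality;
- the minorization lemma of Ahmadi Kakavandi and Amini (2010);
- the characterization of Δ-convergence in Ahmadi Kakavandi (2013);
- the lemma on real sequences of Saejung and Yotkaew (2012).

No other imported result takes their place, since the original proofs also use all of Lemma 1.2.

Several ideas below are borrowed. The inequalities (2.8) and (2.9) are taken, with their one-line proofs, from the argument of Iusem and Mohebbi (2020). Bounding a backtracking stepsize by means of a Lipschitz constant goes back to Armijo (1966). Estimates of a projection step in terms of stepsize and residual appear, for variational inequalities, in Solodov and Svaiter (1999) and He (2006). The comparison in Proposition 2.2 is the one behind the auxiliary problem principle (see Mastroeni 2003), and Theorem 2.3 ends with the argument of Opial (1967). Theorem 3.2 ends with the recursion of Xu (2002). The device used to reach that recursion, dividing the descent term by the Halpern parameter, is known from the Hilbert space literature, though we cannot name its first occurrence. For an abstract treatment of both modes of convergence in Hadamard spaces, see Khatibzadeh and Mohebbi (2016).

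Section 2 contains the one-step estimate and the Δ-convergence theorem. Section 3 deals with strong convergence.

## 2 The linesearch estimate and Δ-convergence

Fix $\delta\in(0,1)$, $0<\hat\beta\le\tilde\beta$ and $\{\beta_k\}\subset[\hat\beta,\tilde\beta]$. For $y\in X$ let

$$H(y)=\{q\in X: f(y,q)\le0\}.$$

Under B1–B3 this set is closed and convex, and contains $y$.

The *basic step* from $x\in K$, with parameter $\beta\in[\hat\beta,\tilde\beta]$, first computes

$$z=\operatorname*{argmin}_{q\in K}\Big\{f(x,q)+\frac1{2\beta}d^2(x,q)\Big\}. \tag{2.1}$$

With $c(t)=(1-t)x\oplus tz$, it then takes as $\alpha$ the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$D(t):=f(c(t),x)-f(c(t),z)\ge\frac{\delta}{2\beta}d^2(x,z), \tag{2.2}$$

and sets

$$y=c(\alpha)\in K,\qquad w=P_{H(y)}(x). \tag{2.3}$$

Algorithm EML of Iusem and Mohebbi reads as follows.

1. **Initialization:** Choose $x^0\in K$.
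2. **Iterative step:** Obtain $z^k,y^k,w^k$ by the basic step from $x^k$ with parameter $\beta_k$, and set $x^{k+1}=P_K(w^k)$.

The original algorithm stops if $z^k=x^k$. We let it continue, and return to this point in Remark 2.4.

**Proposition 2.1** *Assume B1–B3 and B5. Then the basic step is well defined. Moreover, for each bounded $A\subset K$ there are $L,\Lambda>0$ such that, for all $x\in A$ and $\beta\in[\hat\beta,\tilde\beta]$,*

$$f(x,z)\ge -L\,d(x,z)\qquad\text{and}\qquad d^3(x,z)\le\Lambda\, d(x,w). \tag{2.4}$$

*Proof* Let $A_s$ be the set of points at distance at most $s$ from $A$. Let $L$ be a constant given by B5 for $A_1$, and let $M\ge L$ be one for $A_{2\tilde\beta L}$. The point $z$ exists by Lemma 1.2(ii). Put $r=d(x,z)$. If $r=0$, then $\alpha=1$, $y=w=x$ and (2.4) is trivial, so let $r>0$.

For $t=1/(1+r)$ we have $c(t)\in A_1$, so B1, B3 and B5 give $-Ltr\le f(x,c(t))\le t f(x,z)$. Together with the comparison of $z$ with $x$ in (2.1), this yields

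$$-Lr\le f(x,z)\le-\frac{r^2}{2\beta}. \tag{2.5}$$

This proves the first claim. It also shows that $r\le2\beta L$, so the closed ball with center $x$ and radius $r$ lies in $A_{2\tilde\beta L}$, where the constant $M$ applies.

Since $d(x,c(t))=tr$, replacing $c(t)$ by $x$ changes each term of $D(t)$ by at most $Mtr$. Hence

$$D(t)\ge -f(x,z)-2Mtr\ge\frac{r^2}{2\beta}-2Mtr\qquad(0\le t\le1). \tag{2.6}$$

So (2.2) holds for all $t\in(0,\tau]$, where $\tau=(1-\delta)r/(4\beta M)<1$. The interval $(\tau/2,\tau]$ contains one of the trial stepsizes. Therefore $\alpha$ exists, and

$$\alpha\ge\frac{(1-\delta)\,r}{8\beta M}. \tag{2.7}$$

As $y\in H(y)$, we have $d(x,w)\le d(x,y)\le r$, so $M$ applies at $w$ as well. By B1 and B3,

$$0=f(y,y)\le(1-\alpha)f(y,x)+\alpha f(y,z)=f(y,x)-\alpha D(\alpha).$$

Using (2.2) and $f(y,w)\le0$, we get

$$\frac{\alpha\delta r^2}{2\beta}\le\alpha D(\alpha)\le f(y,x)\le f(y,x)-f(y,w)\le M\,d(x,w). \tag{2.8}$$

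Inserting (2.7) gives the second claim, with $\Lambda=16\tilde\beta^2M^2/(\delta(1-\delta))$. □

The next statement concerns arbitrary sequences, so it serves for both algorithms.

**Proposition 2.2** *Assume B1–B3, B5 and B6. Let $\{x^k\}$ be any bounded sequence in $K$, and let $z^k,w^k$ be obtained from $x^k$ by the basic step with any parameter in $[\hat\beta,\tilde\beta]$. If $d(x^k,w^k)\to0$, then a subsequence of $\{x^k\}$ Δ-converges to a point of $S$. In particular, if a basic step from $x\in K$ gives $w=x$, then $x\in S$.*

*Proof* By Lemma 1.2(iii), we may assume that $\{x^k\}$ Δ-converges to some $p\in K$. By (2.4), $\liminf_k f(x^k,z^k)\ge0$. Fix $q\in K$ and $t\in(0,1]$, and put $R=\sup_k d(x^k,q)$. Comparing $z^k$ with $(1-t)x^k\oplus tq$ in (2.1), and using B1 and B3, we find

$$f(x^k,z^k)\le t f(x^k,q)+\frac{t^2R^2}{2\hat\beta}.$$

Let $k\to\infty$, apply B6 and divide by $t$. This gives $0\le f(p,q)+tR^2/(2\hat\beta)$. Letting $t\to0$, we conclude that $p\in S$. The last assertion is the case of a constant sequence. □

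**Theorem 2.3** *Assume B1–B6 and $S\ne\emptyset$. Then the sequence $\{x^k\}$ generated by EML Δ-converges to a point of $S$.*

*Proof* Let $p\in S$. Then $f(p,y^k)\ge0$, so $p\in H(y^k)$ by B4, and (1.3) gives

$$d^2(w^k,p)\le d^2(x^k,p)-d^2(x^k,w^k). \tag{2.9}$$

Also $d(x^{k+1},p)\le d(w^k,p)$ by (1.3). Hence $\rho(p)=\lim_k d(x^k,p)$ exists for each $p\in S$, the sequence $\{x^k\}$ is bounded, and $d(x^k,w^k)\to0$.

Take any subsequence $\{x^{k_i}\}$. By Proposition 2.2, a further subsequence $\{x^{m_j}\}$ Δ-converges to some $x^*\in S$. By (1.2), $x^*$ is the unique minimizer of $\rho$ on $S$, so it does not depend on the subsequences chosen. For every $q\in X\setminus\{x^*\}$,

$$\lim_{i\to\infty} d(x^{k_i},x^*)=\rho(x^*)<\limsup_{j\to\infty} d(x^{m_j},q)\le\limsup_{i\to\infty} d(x^{k_i},q).$$

Thus $\{x^k\}$ Δ-converges to $x^*$. □

**Remark 2.4** If the original stopping test $z^k=x^k$ is met, then $w^k=x^k$, and $x^k\in S$ by Proposition 2.2. If it is never met, omitting it changes nothing.

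## 3 Strong convergence of the Halpern variant

The regularized Algorithm EMLH of Iusem and Mohebbi uses the same parameters and the same basic step.

1. **Initialization:** Choose $x^0\in K$, $u\in X$ and $\{\gamma_k\}\subset(0,1)$ with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.
2. **Iterative step:** Obtain $z^k,y^k,w^k$ by the basic step from $x^k$ with parameter $\beta_k$, and set
$$x^{k+1}=P_K\big((1-\gamma_k)w^k\oplus\gamma_ku\big).$$

Again we omit the stopping test. To know that $P_S(u)$ exists we need the usual Minty description of $S$, which follows from Proposition 2.2.

**Proposition 3.1** *Under B1–B6, $S=K\cap\bigcap_{y\in K}H(y)$. In particular, $S$ is closed and convex.*

*Proof* The inclusion "$\subset$" follows from B4. If $x$ belongs to the right-hand side, then a basic step from $x$ gives $w=x$, so $x\in S$ by Proposition 2.2. □

**Theorem 3.2** *Assume B1–B6 and $S\ne\emptyset$. Then the sequence $\{x^k\}$ generated by EMLH converges strongly to $P_S(u)$.*

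*Proof* Put $p=P_S(u)$, $a=d^2(u,p)$, $s_k=d^2(x^k,p)$ and

$$b_k=(1-\gamma_k)\Big[d^2(u,w^k)+\frac{d^2(x^k,w^k)}{\gamma_k}\Big]\ge0.$$

Inequality (2.9) involves only the basic step, so it still holds. Applying (1.3), (1.1) and (2.9) in turn, we obtain

$$\begin{aligned}
s_{k+1}&\le(1-\gamma_k)d^2(w^k,p)+\gamma_ka-\gamma_k(1-\gamma_k)d^2(u,w^k)\\
&\le(1-\gamma_k)s_k+\gamma_k(a-b_k).
\end{aligned} \tag{3.1}$$

By induction $s_k\le\max\{s_0,a\}$, so $\{x^k\}$ is bounded.

Fix $\varepsilon>0$, and suppose that $b_k\le a-\varepsilon$ for infinitely many $k$. Since $\gamma_k\to0$, the definition of $b_k$ shows that, along these indices,

$$d(x^k,w^k)\to0\qquad\text{and}\qquad\limsup d^2(u,x^k)=\limsup d^2(u,w^k)\le a-\varepsilon.$$

So these $x^k$ eventually lie in a fixed closed ball with center $u$ and radius less than $d(u,p)$. By Proposition 2.2 and Lemma 1.2(iii), this ball contains a point of $S$, which contradicts $p=P_S(u)$.

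Hence there is $m$ such that $a-b_k<\varepsilon$ for all $k\ge m$. For such $k$, (3.1) gives $s_{k+1}-\varepsilon\le(1-\gamma_k)(s_k-\varepsilon)$, and therefore

$$s_{k+1}-\varepsilon\le(s_m-\varepsilon)\prod_{j=m}^{k}(1-\gamma_j).$$

The product tends to $0$ because $\sum_j\gamma_j=\infty$. Thus $\limsup_k s_k\le\varepsilon$ for every $\varepsilon>0$, that is, $x^k\to p$. □

**Remark 3.3** If the stopping test is kept and is met, EMLH returns a solution, as in Remark 2.4. That solution need not be $P_S(u)$: take $f\equiv0$, $K=X$ and $x^0\ne u$. Theorem 3.8 of Iusem and Mohebbi (2020) is therefore a statement about runs which never stop, and Theorem 3.2 covers all of these.
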